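\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Solve}{\operatorname{Solve}}
\newcommand{\Search}{\operatorname{Search}}
\newcommand{\mx}{\operatorname{mx}}

\begin{document}
\title{Accelerated Coordinate Descent with Memory for\\ Composite Functions with Sparse Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-smooth composite objectives are used in data processing largely because their minimizers are sparse. The guarantee for accelerated coordinate descent does not benefit from this. With $n$ coordinates or blocks and coordinate-wise condition number $\kappa$, it asks for $O(n\sqrt\kappa\log(1/\eps))$ partial derivatives. We show that, if the minimizer has at most $s\le\sqrt n$ non-zero blocks in unknown positions, then
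$\widetilde O\big(sn+s\sqrt{n\kappa}\big)+O\big(s\sqrt\kappa\log(1/\eps)\big)$
partial derivatives suffice in expectation. No restricted isometry, incoherence or non-degeneracy condition is needed. The method adds a quadratic memory term to the objective and learns its curvature, block by block, from past steps. For elastic-net regularized least squares and logistic regression with dense data, the saving carries over to arithmetic operations. We also prove a lower bound for all randomized methods. For blocks of large dimension, $\kappa\gtrsim n$ and $\eps\le4^{-s}$, the two bounds show that the optimal complexity is $s\sqrt\kappa\,(\sqrt n+\log(1/\eps))$, up to logarithmic factors in the first term.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ccelerated} first-order methods are the standard tool for large composite problems, in which a smooth loss is added to a simple non-smooth penalty. Dosti, Vorobyov and Charalambous \cite{DVC} asked how much such methods can gain by remembering their past iterates, and named problems with sparsity penalties as a main application. Their memory term is a weighted sum of earlier isotropic parabolas, and it is aimed at the constant in the linear rate. On the full class of strongly convex composite problems, only that constant can be improved, and its optimal value is now known \cite{ProxITEM}. The worst cases of the full class, however, have dense minimizers. This leaves open whether memory can improve the \emph{order} of the cost on the problems for which the penalty was introduced.

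Sparsity penalties are separable, so the natural unit of cost is one partial derivative. Accelerated coordinate methods \cite{Nes12,LS13,FR15,LLX15,FQ20} need $O(n\sqrt\kappa\log(1/\eps))$ of them, where $\kappa$ is the ratio of the coordinate-wise Lipschitz constant to the growth constant. Without sparsity this order is optimal for a broad class of block methods \cite{A2BCD}. Working sets \cite{Blitz,Celer}, adaptive sampling \cite{SRJ17} and support identification \cite{GIM21} exploit sparsity in practice. To our knowledge, their guarantees improve on the general one only asymptotically, or through quantities such as a non-degeneracy margin. Homotopy methods \cite{LX15} have global guarantees in terms of restricted eigenvalues.

Another line of work changes the geometry and keeps full gradients. After restarting, acceleration in the $\ell_1$ norm \cite{Song17} leads to about $\sqrt{s\kappa}$ gradients per halving of the error. The recent $\widetilde O(1/T^3)$ rates over the $\ell_1$ ball \cite{Ouyang,MBGM,Loginov} lead to about $(s\kappa_2)^{1/3}$ gradients, where $\kappa_2\in[\kappa,n\kappa]$ is the usual condition number. Each gradient costs $n$ partial derivatives. For bilinear problems with $m$ samples, sampling both rows and columns saves a factor of up to $\sqrt{\min\{m,n\}}$ \cite{CJST}, but this needs access to the data beyond partial derivatives.

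We show that sparsity of the minimizer alone reduces the factor $n$ in front of $\sqrt\kappa$ to $s\sqrt n$, and that this price is paid only once. Our results are the following.
\begin{itemize}
\item We introduce a memory term whose curvature in each block is set by a running average of past steps. Each regularized step either decreases the objective or moves the average towards the unknown support.
\item We build on it a method that reaches relative error $\eps$ at an expected cost of
\begin{equation}\label{main}
O\Big(s\big(n+\sqrt{n\kappa}\big)\log^4(n\kappa)+s\sqrt\kappa\,\log\frac1\eps\Big)
\end{equation}
partial derivatives (Theorem~\ref{thm:upper}). The last term is the cost of accelerated coordinate descent when the support is known. Up to logarithms, \eqref{main} improves on $n\sqrt\kappa\log(1/\eps)$ by a factor of at least $\min\{\sqrt n,\sqrt\kappa\}/s$. It improves on $n(s\kappa_2)^{1/3}$ whenever $s^2\ll\kappa\ll n^3/s^4$.
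\item We prove that, for blocks of large dimension, $\kappa\gtrsim n$ and $\eps\le4^{-s}$, no randomized method can avoid either of the terms $s\sqrt{n\kappa}$ and $s\sqrt\kappa\log(1/\eps)$ (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:prel} fixes the setting, and Section~\ref{sec:method} constructs the method. Section~\ref{sec:conv} gives the upper and lower bounds. Section~\ref{sec:appl} treats the quadratic and logistic losses, and Section~\ref{sec:concl} lists what remains open. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prel}
Let $x=(x_1,\dots,x_n)$, $n\ge4$, where each block $x_i$ belongs to a Euclidean space. The blocks may be single coordinates. We minimize
\begin{equation}
F(x)=f(x)+\sum_{i=1}^n g_i(x_i)
\end{equation}
under three assumptions.
\begin{enumerate}
\item[(A1)] $f$ is convex and differentiable on the whole space, and $\nabla_if$ is $L$-Lipschitz in $x_i$ for every $i$. Each $g_i$ is proper, closed and convex, and its proximal map is available.
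\item[(A2)] $F$ has a minimizer $x^*$, and $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2$ for all $x$, where $0<\mu\le L$.
\item[(A3)] The set $S=\{i:x_i^*\ne0\}$ has at most $s$ elements, where $1\le s\le\sqrt n$.
\end{enumerate}
Strong convexity implies (A2), but it is not required. One evaluation of $\nabla_if$ has unit cost, and we charge $n$ units for one value of $F$. Put
\[
\kappa=L/\mu,\qquad \Gamma=n\kappa,\qquad \ell=\lceil\log_2\Gamma\rceil,\qquad U=(n+\sqrt{n\kappa})\,\ell^3 .
\]
We write $\Delta(x)=F(x)-F(x^*)$ and $r(x)=\sqrt{2\Delta(x)/\mu}$, so that $\|x-x^*\|\le r(x)$. For positive weights $w$, let $\ip hh_w=\|h\|_w^2=\sum_iw_i\|h_i\|^2$. For a set $I$ of blocks, $x_I$ is $x$ with all other blocks set to zero, and $F_I(u)=f(u)+\sum_{i\in I}g_i(u_i)$ is defined on vectors supported on $I$.

The point $x+h$ is the average of the points $x+nh_{\{i\}}$. Hence (A1) gives
\begin{equation}\label{global}
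f(x+h)\le f(x)+\ip{\nabla f(x)}h+\tfrac{nL}2\|h\|^2 .
\end{equation}
Let $W=W(x)$ index the $s$ blocks of $x$ of largest norm, with ties broken arbitrarily. Then
\begin{equation}\label{top}
\|x_W-x^*\|\le2r(x),\qquad \|x_i^*\|\le2r(x)\quad\text{for all }i\notin W .
\end{equation}
The first inequality holds because $\|x_W-x\|\le\|x^*-x\|$. For the second, $\|x_i^*\|>2r(x)$ implies $\|x_i\|>r(x)\ge\|x_j\|$ for all $j\notin S$, and so $i\in W$.

We use the accelerated coordinate method ALPHA of Qu and Richt\'arik as a subroutine. Each of its steps draws one block $i$ with a prescribed probability $\nu_i>0$, and evaluates one block derivative and one block proximal map.

\begin{theorem}[\cite{QR16}]\label{thm:alpha}
Let $\Phi$ be a composite function that satisfies \emph{(A1)} and has a minimizer $u^*$. Let $\theta=\min_i\nu_i$. After $k\ge1$ steps from $u^0\in\operatorname{dom}\Phi$, accelerated ALPHA returns $u^k$ with
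\[
\E\,\Phi(u^k)-\Phi(u^*)\le\frac4{((k-1)\theta+2)^2}\Big[(1-\theta)\big(\Phi(u^0)-\Phi(u^*)\big)+\frac{\theta^2L}2\sum_i\frac{\|u_i^0-u_i^*\|^2}{\nu_i^2}\Big].
\]
\end{theorem}

Restarts and square-root sampling, as in \cite{AQRY}, turn this into a solver for weighted proximal problems.

\begin{lemma}\label{lem:solve}
Let $\Phi=F_I+\frac12\|\cdot-c\|_w^2$ and $\Sigma=\sum_{i\in I}(1+\sqrt{L/w_i})$. For $u\in\operatorname{dom}\Phi$ and an integer $b\ge1$, there is a procedure $\Solve(\Phi,u,b)$ of cost at most $6b\Sigma$ whose output $y$ satisfies
\[
\E\,\Phi(y)-\min\Phi\le2^{-b}\big(\Phi(u)-\min\Phi\big).
\]
\end{lemma}

\section{Proposed Method}\label{sec:method}
Suppose that $w_i=\mu/p_i$ for a probability vector $p$. Then $\Sigma\le n+\sqrt{n\kappa}$, whatever $p$ is. If $p$ is large on $S$, the regularizer hardly obstructs the way to $x^*$. We therefore let the memory of the method learn $p$.

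\begin{definition}\label{def}
Fix $x\in\operatorname{dom}F$ and an integer memory length $t\ge1$. Let $W=W(x)$ and $\delta=1/(520t)$. For a point $x^k$ and a probability vector $p^k$, the \emph{memory term} is
\begin{equation}\label{psi}
\psi_k(u)=\tfrac12\|u-c^k\|_{w^k}^2,\qquad c^k=(1-\delta)x^k+\delta x_W,\qquad
w_i^k=\frac\mu{p_i^k+\frac1n+\frac1t\mathbf 1_{\{i\in W\}}}.
\end{equation}
The vector $p^0$ is uniform. Given an approximate minimizer $y^k$ of $F+\psi_k$, it is updated by
\begin{equation}\label{update}
p^{k+1}=\frac{t\,p^k+q^k}{t+1},\qquad q_i^k=\frac{w_i^k\|y_i^k-c_i^k\|^2}{\|y^k-c^k\|_{w^k}^2},
\end{equation}
with $q^k=p^k$ if $y^k=c^k$.
\end{definition}

The center $c^k$ differs from the target $(1-\delta)x^k+\delta x^*$ by a sparse vector, although $x^k$ may be dense. The blocks that remain to be found are
\[
C(x)=\{i\notin W(x):\ \|x_i^*\|>r(x)/n\}\subseteq S .
\]
Let $Z_k=\sum_{i\in C(x)}q_i^k/p_i^k$, and call round $k$ \emph{good} if $Z_k\le24t$. The method does not know which rounds are good. The next two lemmas show that it does not need to.

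\begin{lemma}\label{lem:step}
Let $\xi_k=(F+\psi_k)(y^k)-\min(F+\psi_k)$. If round $k$ is good and $\xi_k\le\delta^2\Delta(x)/n$, then
\[
\Delta(y^k)\le(1-\delta)\Delta(x^k)+\tfrac\delta4\Delta(x).
\]
\end{lemma}

\begin{lemma}\label{lem:count}
If $|C(x)|\le t$, then at least $(2N-t\ln n)/3$ of the first $N$ rounds are good, whatever the points $y^k$ are.
\end{lemma}

Both lemmas are proved in the Appendix. They lead to Algorithm~\ref{alg:search}.

\begin{algorithm}[h]
\caption{$\Search(x,t)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE Set $x^0=x$, $N=\lceil t(860+\ln n)\rceil$ and $b=\lceil\log_2(2Nn^2/\delta^2)\rceil$.
\FOR{$k=0,\dots,N-1$}
\STATE $y^k\leftarrow\Solve(F+\psi_k,x^k,b)$, with $\psi_k$ from \eqref{psi}.
\STATE Compute $p^{k+1}$ from \eqref{update}.
\STATE $x^{k+1}\leftarrow$ whichever of $x^k$ and $y^k$ has the smaller value of $F$.
\ENDFOR
\STATE \textbf{Output} $x^N$.
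\end{algorithmic}
\end{algorithm}

The choice $t=s$ is always valid, but it pays for the whole support at every halving of the error. A given block belongs to $C(x)$ during only $O(\log n)$ halvings, so a much shorter memory is usually enough. We therefore draw $t$ at random. We also run a cheap refinement on $W$, which passes quickly through the ranges of accuracy in which no new block matters. The result is Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
\caption{Proposed Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input} $x^{\rm in}\in\operatorname{dom}F$, $L$, $\mu$, $s$. Set $x=x^{\rm in}$ and $P=2\lceil5\ell+U/(s\sqrt\kappa)\rceil$.
\LOOP
\STATE Draw an integer $G\ge0$ with $\Pr(G\ge j)=2^{-j}$, and set $t=2^{\min\{G,\lceil\log_2s\rceil\}}$.
\STATE $x'\leftarrow\Search(x,t)$.
\STATE $W\leftarrow W(x)$ and $u\leftarrow x_W$.
\STATE Repeat $P$ times: $u\leftarrow\Solve\big(F_W+\frac\mu{16}\|\cdot-u\|^2,\,u,\,2\big)$.
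\STATE $x''\leftarrow\arg\min_v\big\{\ip{\nabla f(u)}v+\frac{nL}2\|v-u\|^2+\sum_ig_i(v_i)\big\}$.
\STATE $x\leftarrow$ whichever of $x'$ and $x''$ has the smaller value of $F$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Let us compare this construction with earlier ones. In \cite{DVC} the memory sets the centers and the scalar curvatures of isotropic parabolas. Here it distributes a fixed budget among the blocks. The product potential behind Lemma~\ref{lem:count} is that of Clarkson's algorithm for linear programming \cite{Clarkson}. Reweighting a quadratic by the last solution is familiar from iteratively reweighted least squares \cite{EV19}. Axiotis and Sviridenko \cite{AS22} use adaptive diagonal regularization to reduce the number of non-zeros in the output. Moving the center part of the way to a structured point resembles the step in \cite{AHHL}. What we add is to use the weights to control the \emph{cost} of an accelerated coordinate solver, and to spread the search for the support over the scales of accuracy.

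\section{Convergence Analysis}\label{sec:conv}
We first describe the two parts of an iteration of Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:search}
For $t\le2s$, the cost of $\Search(x,t)$ is $O\big(t(n+\sqrt{n\kappa})\log^2n\big)$, and its output satisfies $\Delta(x')\le\Delta(x)$. If $|C(x)|\le t$, then $\Delta(x')\le\Delta(x)/2$ with probability at least $1/2$.
\end{lemma}

\begin{lemma}\label{lem:refine}
Lines 5--7 of Algorithm~\ref{alg:main} cost $O(U)$. With $\rho=\|x^*-x_W^*\|$, they produce a point such that
\[
\E\,\Delta(x'')\le10\,\Gamma^22^{-P}\Delta(x)+6\,\Gamma^2\mu\rho^2 .
\]
\end{lemma}

Combining them gives the main result.

\begin{theorem}\label{thm:upper}
Assume \emph{(A1)--(A3)}, and let $\eps\in(0,1)$. The expected cost incurred by Algorithm~\ref{alg:main} until $\Delta(x)\le\eps\Delta(x^{\rm in})$ is
\[
O\Big(s\big(n+\sqrt{n\kappa}\big)\log^4(n\kappa)+s\sqrt\kappa\,\log\frac1\eps\Big),
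\]
with an absolute constant.
\end{theorem}

The bound does not involve the smallest non-zero block of $x^*$, any complementarity margin, or the dimensions of the blocks. The method needs only a lower bound on $\mu$ and an upper bound on $s$. If neither is available, one can run independent copies with $\mu=2^{-j}L$ and $s=\min\{2^l,\lfloor\sqrt n\rfloor\}$, where $j\ge0$ and $0\le l\le\lceil\log_2\sqrt n\rceil$. Giving each copy a share of the work proportional to $(j+1)^{-2}$, and keeping the best point, multiplies the cost by $O(\ell^3)$.

We next show that the terms containing $\sqrt\kappa$ are necessary. The lower bound allows arbitrary query points and free function values, and it holds for a smaller class of objectives than (A1)--(A3).

\begin{theorem}\label{thm:lower}
Let $1\le s\le n$, $\kappa\ge2^{18}n$ and $0<\eps\le1/4$. There is a block dimension $d$ for which the following holds. Consider a randomized method that makes at most $T$ queries $(x,i)$, each answered by $f(x)$ and $\nabla_if(x)$. Suppose that, for every $\mu$-strongly convex $f$ on $(\mathbb R^d)^n$ with $L$-Lipschitz gradient and with at most $s$ non-zero blocks in its minimizer, its output $\hat x$ satisfies
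\[
f(\hat x)-\min f\le\eps\,(f(0)-\min f)
\]
with probability at least $1/2$. Then
\[
T=\Omega\Big(\sqrt{n\kappa\,s\min\{s,\log(1/\eps)\}}+s\sqrt\kappa\,\log\frac1\eps\Big).
\]
\end{theorem}

Markov's inequality converts Theorem~\ref{thm:upper} into a fixed budget with success probability $1/2$. The two theorems therefore meet.

\begin{corollary}
Let $s\le\sqrt n$, $\kappa\ge2^{18}n$ and $\eps\le4^{-s}$. With unrestricted block dimensions, the randomized complexity of the class \emph{(A1)--(A3)} is of order
\[
s\sqrt{n\kappa}+s\sqrt\kappa\,\log(1/\eps),
\]
up to a factor $O(\log^4\kappa)$ in the first term.
\end{corollary}

In this range, not knowing the support costs as much as about $\sqrt n$ further digits of accuracy.

\section{Applications}\label{sec:appl}
We consider the quadratic and logistic losses with the elastic net, as in \cite{DVC}. The data matrix $A\in\mathbb R^{m\times n}$ has rows $a_j^T$ and columns $A_i$.

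\subsection{Quadratic Loss}
For
\[
F(x)=\tfrac12\|Ax-b\|^2+\tfrac{\tau_1}2\|x\|^2+\tau_2\|x\|_1
\]
we may take $L=\max_i\|A_i\|^2+\tau_1$ and $\mu=\tau_1$. With the standard change of variables \cite{LS13,FR15,QR16}, a step of ALPHA takes $O(m)$ arithmetic operations. Starting a run on a set $I$ takes $O(m|I|)$ operations, and $|I|\le\Sigma$. Thus the total work is $O(m)$ times \eqref{main}. Measured in passes of $mn$ operations, it is
\begin{equation}\label{passes}
\widetilde O\big(s+s\sqrt{\kappa/n}\big)+O\big(\tfrac sn\sqrt\kappa\log(1/\eps)\big)
\end{equation}
for every $A$ and $b$ whose solution has at most $s\le\sqrt n$ non-zeros. For instance, let $\kappa=n$, and let $s$ and $\log(1/\eps)$ be polylogarithmic in $n$. Then \eqref{passes} is polylogarithmic, while the bound for accelerated coordinate descent is about $\sqrt n$ passes. If $\tau_1=0$ and the solution is unique, the same holds with any valid constant $\mu$ in (A2).

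\subsection{Logistic Loss}
For the loss $\frac1m\sum_j\log(1+e^{-b_ja_j^Tx})$ with $b_j=\pm1$ and the same penalty, take $L=\max_i\|A_i\|^2/(4m)+\tau_1$ and $\mu=\tau_1$. A step again takes $O(m)$ operations, so \eqref{passes} holds unchanged.

\section{Conclusion and Discussion}\label{sec:concl}
A memory term that learns one curvature per block improves the order of the cost of composite minimization when the minimizer is sparse. The ambient dimension separates from the accuracy, and the resulting bound is optimal up to logarithms for ill-conditioned block problems at high accuracy.

Several questions remain. When $\log(1/\eps)<s$, our two bounds differ by up to a factor $\sqrt{s/\log(1/\eps)}$, besides logarithms. We have not shown that the term $sn$ is needed when $\kappa\ll n$. The lower bound uses blocks of large dimension. For scalar blocks it cannot hold for all $\kappa$, since cutting-plane methods \cite{OG} eventually win, and the exact complexity there is open. Finally, the results are theoretical. We have not optimized the constants or the logarithms, and we report no experiments.

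\appendix[]
\section*{Proof of Lemma~\ref{lem:solve}}
Add the quadratic to the separable part of $\Phi$, and take $\nu_i=(1+\sqrt{L/w_i})/\Sigma$. Then $\theta\Sigma\ge1$ and $L/\nu_i^2\le\Sigma^2w_i$. Strong convexity gives $\frac12\|u^0-u^*\|_w^2\le\Phi(u^0)-\Phi(u^*)$. Hence the right-hand side in Theorem~\ref{thm:alpha} is at most $8\Sigma^2(k-1)^{-2}(\Phi(u^0)-\Phi(u^*))$. A run of $k=\lceil4\Sigma\rceil+1\le6\Sigma$ steps therefore halves the expected error. Perform $b$ runs, each starting from the output of the previous one. \qed

\section*{Proof of Lemma~\ref{lem:step}}
Write $\Delta=\Delta(x)$ and $r=r(x)$, and drop the index $k$ from $y,c,w,p,q,\xi$. Let
\[
h=y-c,\qquad z=x^*-x_W,\qquad u=(1-\delta)x^k+\delta x^*,
\]
so that $u-y=\delta z-h$. Compare the values of $F+\psi_k$ at $y$ and at $y+(u-y)/n$. Convexity of $F$ gives
\begin{align}
F(y)&\le F(u)+\ip h{u-y}_w+\tfrac1{2n}\|u-y\|_w^2+n\xi\nonumber\\
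&\le F(u)+\delta\ip hz_w-\tfrac12\|h\|_w^2+\tfrac{\delta^2}n\|z\|_w^2+n\xi .\label{three}
\end{align}
By \eqref{top}, $\|z\|\le2r$. Since $w_i\le n\mu$, we get $\|z\|_w^2\le8n\Delta$. By the definition of $q$,
\[
\ip hz_w\le\|h\|_w\sum_i\sqrt{q_iw_i}\,\|z_i\| .
\]
We have $w_i\le t\mu$ on $W$, and $w_i\le\mu/p_i$ for all $i$. In a good round, therefore,
\[
\sum_{i\in W\cup C(x)}q_iw_i\le\mu(t+Z_k)\le25\mu t .
\]
By the Cauchy--Schwarz inequality, these blocks contribute at most $10\sqrt{\mu t}\,r$ to the sum. At most $s$ other blocks of $z$ are non-zero, and each has norm at most $r/n$. They contribute at most $\sqrt{n\mu}\,\sqrt s\,r/n\le\sqrt\mu\,r$. Thus
\[
\delta\ip hz_w-\tfrac12\|h\|_w^2\le\tfrac{121}2\delta^2t\mu r^2=121\,t\delta^2\Delta .
\]
Finally, $\Delta(u)\le(1-\delta)\Delta(x^k)$. So \eqref{three} yields $\Delta(y)\le(1-\delta)\Delta(x^k)+(121t+9)\delta^2\Delta$, and $130t\delta=1/4$. \qed

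\section*{Proof of Lemma~\ref{lem:count}}
Let $\Lambda_k=\sum_{i\in C(x)}\ln p_i^k$. Then $\Lambda_0\ge-t\ln n$ and $\Lambda_N\le0$. By \eqref{update},
\[
\Lambda_{k+1}-\Lambda_k=-|C(x)|\ln\Big(1+\frac1t\Big)+\sum_{i\in C(x)}\ln\Big(1+\frac{q_i^k}{tp_i^k}\Big)\ge-1+\ln\Big(1+\frac{Z_k}t\Big).
\]
This is at least $-1$ in a good round, and at least $-1+\ln25>2$ in any other round. If $N'$ rounds are good, then $2(N-N')-N'\le t\ln n$. \qed

\section*{Proof of Lemma~\ref{lem:search}}
For the weights in \eqref{psi},
\[
\Sigma\le n+\sqrt\kappa\Big(\sum_i\sqrt{p_i^k}+\sqrt n+s\Big)\le n+3\sqrt{n\kappa}.
\]
Since $N=O(t\log n)$ and $b=O(\log n)$, the cost bound follows, including the function values. The values $F(x^k)$ do not increase, by construction.

Let $\Delta=\Delta(x)>0$ and $r=r(x)$. Monotonicity and \eqref{top} give $\|x^k-x_W\|\le3r$. Hence
\[
(F+\psi_k)(x^k)-\min(F+\psi_k)\le\Delta+\tfrac{n\mu}2\delta^2\,9r^2\le n\Delta .
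\]
By Lemma~\ref{lem:solve}, $\E\,\xi_k\le2^{-b}n\Delta$. By Markov's inequality and a union bound, with probability at least $1/2$ we have $\xi_k\le\delta^2\Delta/n$ for all $k<N$.

On this event, Lemma~\ref{lem:step} shows that each good round multiplies $(\Delta(x^k)-\Delta/4)_+$ by at most $1-\delta$. The other rounds do not increase it. By Lemma~\ref{lem:count}, at least $573t$ rounds are good. Since $573t\delta>\ln3$, we obtain $\Delta(x^N)\le\frac14\Delta+\frac13\cdot\frac34\Delta=\frac12\Delta$. \qed

\section*{Proof of Lemma~\ref{lem:refine}}
The cost is $O(Ps\sqrt\kappa+n)=O(U)$. Define
\[
D(v)=f(v)-f(x^*)-\ip{\nabla f(x^*)}{v-x^*},\qquad B_i(v_i)=g_i(v_i)-g_i(x_i^*)+\ip{\nabla_if(x^*)}{v_i-x_i^*}.
\]
These functions are non-negative, by convexity and the optimality of $x^*$, and $\Delta=D+\sum_iB_i$. On vectors supported on $W$, the function $\mathcal E=D+\sum_{i\in W}B_i$ differs from $F_W$ by a constant. By \eqref{global} and \eqref{top},
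\[
\mathcal E(x_W)\le2nL\,r(x)^2+\Delta(x)\le5\Gamma\Delta(x),\qquad \mathcal E(x_W^*)\le\tfrac{nL}2\rho^2 .
\]
Let $e=x^*-x_W^*$. From \eqref{global} and $D\ge0$ we get $\|\nabla D\|^2\le2nLD$, and then $D(u+e)\le2D(u)+nL\rho^2$. For $u$ supported on $W$, (A2) at the point $u+e$ now gives
\begin{equation}\label{growth}
\tfrac\mu2\|u-x_W^*\|^2\le2\mathcal E(u)+nL\rho^2 .
\end{equation}
Consider one repetition $u\mapsto u^+$ in line 6. By Lemma~\ref{lem:solve} and \eqref{growth}, conditionally on $u$,
\[
\E\,\mathcal E(u^+)\le\tfrac14\mathcal E(u)+\mathcal E(x_W^*)+\tfrac\mu{16}\|x_W^*-u\|^2\le\tfrac12\mathcal E(u)+nL\rho^2 .
\]
So the final $u$ satisfies $\E\,\mathcal E(u)\le5\Gamma2^{-P}\Delta(x)+2nL\rho^2$. Comparing with $v=x^*$ in line 7, and using \eqref{global}, convexity and \eqref{growth}, we obtain
\[
\Delta(x'')\le\tfrac{nL}2\|u-x^*\|^2\le\Gamma\big(2\mathcal E(u)+nL\rho^2\big)+\tfrac{nL}2\rho^2 .
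\]
Take expectations and use $nL=\Gamma\mu$. \qed

\section*{Proof of Theorem~\ref{thm:upper}}
Assume $\Delta(x^{\rm in})>0$, and let $J=\lceil\log_2(1/\eps)\rceil$. An error $\Delta$ has \emph{level} $j$ if $2^{-j-1}<\Delta/\Delta(x^{\rm in})\le2^{-j}$. Zero has level $\infty$. It suffices to reach level $J$.

Let $r=\sqrt{2\Delta/\mu}$. Call a block $i\in S$ \emph{dormant} at error $\Delta$ if $r\ge\Gamma^3\|x_i^*\|$, and \emph{critical} if $\frac12\|x_i^*\|\le r<\Gamma^3\|x_i^*\|$. By \eqref{top}, every block of $S\setminus W(x)$ is dormant or critical at $\Delta(x)$, and every block of $C(x)$ is critical.

Let $t_j\le s$ be the number of blocks that are critical at some error of level $j$. The errors at which a given block is critical form an interval whose endpoints have ratio $4\Gamma^6$. Hence $\sum_jt_j\le s(6\ell+3)$. If the current level is $j<J$, put
\[
V=1+\#\{\text{dormant blocks}\}+\sum_{l=j}^{J-1}\Big(t_l+\frac2P\Big),
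\]
and put $V=0$ otherwise. The error never increases, so neither does $V$. We claim that, while $V>0$, each iteration decreases it by at least $1/4$ in conditional expectation.

\emph{Case $t_j\ge1$.} Here $|C(x)|\le t_j$, and $t\ge t_j$ with probability at least $1/(2t_j)$. By Lemma~\ref{lem:search}, the level increases with probability at least $1/(4t_j)$. When it does, $V$ decreases by at least $t_j$.

\emph{Case $t_j=0$.} Here all blocks of $S\setminus W$ are dormant. By Lemma~\ref{lem:refine} and Markov's inequality, with probability at least $1/2$,
\[
\Delta(x'')\le\max\{40\,\Gamma^22^{-P}\Delta(x),\ 24\,\Gamma^2\mu\rho^2\}.
\]
The first term is at most $2^{-P/2}\Delta(x)$, because $\Gamma\ge4$ and $P\ge10\ell$. If it attains the maximum, the level increases by at least $P/2$, and $V$ decreases by at least one. Otherwise $\rho>0$. Let $i$ index the largest block of $x^*$ outside $W$. Then
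\[
r(x'')\le\sqrt{48s}\,\Gamma\|x_i^*\|<\Gamma^3\|x_i^*\| ,
\]
so $i$ ceases to be dormant. Again $V$ decreases by at least one, and the claim follows.

The expected number of iterations is thus at most four times the initial value of $V$, which is $O(s\ell+J/P)$. Since $\E\,t=1+\frac12\lceil\log_2s\rceil$, each iteration has expected cost $O(U)$, conditionally on the past. The total expected cost is $O(s\ell U+JU/P)$, and $U/P\le s\sqrt\kappa$. \qed

\section*{Proof of Theorem~\ref{thm:lower}}
The hard function offers many chains that look alike, and a wrong chain can be recognized only at its end. We hide the chains in random directions, following \cite{WS16}. Successive scales are hidden behind smoothed maxima, a device also used in \cite{OG}. The notation below is local to this proof.

\emph{Step 1: a random family.} Fix positive integers $M,m,R$ with $Mm\le n$. Put
\[
K=\big\lfloor\sqrt{\kappa/(2^{18}m)}\big\rfloor\ge1,\qquad \beta=\frac1{100mK},\qquad \gamma=256\sqrt{mK/M}.
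\]
Choose disjoint \emph{pools} $I_1,\dots,I_M$ of $m$ blocks each. In every pool block $i$, draw a uniformly random orthonormal frame $(v_{ijk})_{j\le R,\,k\le K}$. For every \emph{stage} $j\le R$ and pool $a$, draw a uniformly random \emph{mark} $i(j,a)\in I_a$. All draws are independent. Define
\[
u_{ijk}(x)=2^j\ip{v_{ijk}}{x_i},\qquad u_{i,j,K+1}=0,\qquad x^{(j)}=2^{-j}\sum_{a,k}v_{i(j,a),j,k},\qquad x^*=\sum_jx^{(j)} .
\]
The vectors $x^{(j)}$ are orthogonal, and $E_j:=\mu\|x^{(j)}\|^2=\mu MK4^{-j}$. In particular, $\|x^*\|$ is not random.

Let $\rho_{ja}(x)$ be the vector whose entries are
\[
\frac1{\sqrt{mK}}\Big(1-\sum_{i\in I_a}u_{ij1}\Big)_+\qquad\text{and}\qquad(u_{ijk}-u_{i,j,k+1}-\beta)_+,\quad i\in I_a,\ k\le K,\ (i,k)\ne(i(j,a),K).
\]
We call the entries of the second kind \emph{links}. Put
\[
Q_j=\Big(\frac{2mK}M\sum_a\|\rho_{ja}\|^2\Big)^{1/2},\qquad D_j=1-\frac1{MK}\sum_{a,k}u_{i(j,a),j,k}=1-\frac{\mu\ip{x^{(j)}}x}{E_j}.
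\]
Let $\chi(y)=\max_{0\le\lambda\le1}(\lambda y-\lambda^2/2)$ and $\mx(y,z)=z+\chi(y-z)$. The function $\mx$ is convex, and its partial derivatives are non-negative and sum to one. Moreover,
\[
\max\{y-\tfrac12,z\}\le\mx(y,z)\le\max\{y,z\},\qquad \mx(y,z)=y-\tfrac12\ \text{ if }y\ge z+1 .
\]
Define $G_j=\chi(20Q_j)$ for $1\le j\le R$, and $G_0=\chi\big(2\gamma(\|x\|-\|x^*\|)\big)$. Finally, let
\[
H_{R+1}=0,\quad H_j=\mx\big(G_j,\,D_j+\tfrac14H_{j+1}\big)\ \ (1\le j\le R),\quad H_0=\mx(G_0,H_1),\quad f=\tfrac\mu2\|x\|^2+E_1H_0 .
\]

\emph{Step 2: $f$ belongs to the class.} For a closed convex set $X$, the function $\chi(\operatorname{dist}(\cdot,X))$ is the Moreau envelope of the distance to $X$. It is therefore convex and $1$-Lipschitz, with $1$-Lipschitz gradient. Each $G_j$ is such a function composed with an affine map, where $X$ is the negative orthant or, for $j=0$, a ball. Hence all $H_j$ are convex and differentiable, and $f$ is $\mu$-strongly convex.

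At $x^*$, all $G_j$, $D_j$ and $H_j$ vanish. Since $\chi'(0)=0$, we get $E_1\nabla H_0(x^*)=\sum_jE_j\nabla D_j=-\mu x^*$. Thus $x^*$ is the minimizer, and $\min f=\frac12\sum_jE_j$.

To bound the Lipschitz constant, fix $x$ and $h$, and write
\[
\mathcal I\phi=|\phi(x+h)-\phi(x)|,\qquad \mathcal R\phi=\phi(x+h)-\phi(x)-\ip{\nabla\phi(x)}h .
\]
For convex differentiable $\phi_1$ and $\phi_2$,
\begin{equation}\label{rules}
\mathcal I\mx(\phi_1,\phi_2)\le\max_l\mathcal I\phi_l,\qquad
\mathcal R\mx(\phi_1,\phi_2)\le\max_l\mathcal R\phi_l+\tfrac12(\mathcal I\phi_1+\mathcal I\phi_2)^2 .
\end{equation}
Let $\Pi_j$ be the projector onto the frame vectors of stage $j$. Put $\eta_j=2^j\sqrt{mK/M}\,\|\Pi_jh\|$ and $\zeta_j=\sum_{l\ge j}4^{j-l}\eta_l$. The linear map from the numbers $u_{ijk}$ to the arguments of the positive parts in $(\rho_{ja})_a$ has squared norm at most $4+1/K\le5$. Since $20\sqrt{10}\le64$, for $j\ge1$ we have
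\[
\mathcal IG_j\le64\eta_j,\qquad \mathcal RG_j\le\tfrac12(64\eta_j)^2,\qquad \mathcal ID_j\le\eta_j .
\]
Backward induction with \eqref{rules} gives
\[
\mathcal IH_j\le64\zeta_j,\qquad \mathcal RH_j\le\tfrac14\mathcal RH_{j+1}+\tfrac52(64\zeta_j)^2 .
\]
Now $2^{1-j}\zeta_j=2\sqrt{mK/M}\sum_{l\ge j}2^{j-l}\|\Pi_lh\|$. By Young's convolution inequality, $\sum_j4^{1-j}(64\zeta_j)^2\le\gamma^2\|h\|^2$. Hence $\mathcal IH_1\le\gamma\|h\|$ and $\mathcal RH_1\le\frac52\gamma^2\|h\|^2$. One more application of \eqref{rules} gives $\mathcal RH_0\le7\gamma^2\|h\|^2$. So $\nabla f$ is Lipschitz with constant
\[
\mu+14\gamma^2E_1\le2^{18}\mu mK^2\le L .
\]

\emph{Step 3: an unfinished stage hides the later ones.} Let $i=i(j,a)$ and $k\le K$. Telescope along every unmarked chain of the pool, and along the marked chain up to position $k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{tele}
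1-u_{ijk}\le\sqrt{2mK}\,\|\rho_{ja}\|+mK\beta=\sqrt{2mK}\,\|\rho_{ja}\|+0.01 .
\end{equation}
Since $Q_j\ge\frac1M\sum_a\sqrt{2mK}\|\rho_{ja}\|$, averaging yields $D_j\le Q_j+0.01$.

Call $u_{ijk}(x)$ \emph{small} if its absolute value is at most $\beta/2$. If all coordinates of the stages $l>j$ are small, then $Q_l\le1.5$ and $D_l\le1.01$ for those stages, and by induction $H_{j+1}\le30$. In particular, $H_1(0)\le30$ and
\begin{equation}\label{init}
f(0)-\min f\le30E_1 .
\end{equation}
Call $x$ \emph{$j$-open} if all coordinates of the stages $l>j$ are small, and $u_{i(j,a),j,K}$ is small for at least half of the pools. At such a point \eqref{tele} gives $Q_j\ge0.49$, so
\[
G_j-D_j-\tfrac14H_{j+1}\ge19Q_j-8.01>1 .
\]
Therefore $H_j=G_j-\frac12$ near $x$, and $H_j(x)\ge8.8$. Using $H_0\ge H_1$ and $H_l\ge D_l+\frac14H_{l+1}$, we obtain
\[
f(x)\ge\tfrac\mu2\|x\|^2+\sum_{l<j}E_lD_l(x)+8.8E_j\ge\tfrac12\sum_{l<j}E_l+8.8E_j .
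\]
Consequently,
\begin{equation}\label{gap}
f(x)-\min f\ge8E_R>4^{-R}\cdot30E_1 .
\end{equation}

We also have $H_1(x)\le30+\gamma\|x\|$ everywhere. So there is a radius $B\ge5\|x^*\|$, independent of $d$ and of the draws, such that $H_0=G_0-\frac12$ when $\|x\|>B$. Queries outside this ball reveal nothing, and we may disregard them. By strong convexity, points outside it also satisfy \eqref{gap}.

\emph{Step 4: a simulated oracle.} Fix the random seed of the method. The simulator keeps a current stage $j$, initially $1$, and counters $k_i\in\{0,\dots,K\}$, initially $0$. It has disclosed all vectors and marks of the earlier stages, and the vectors $v_{ijk}$ with $k\le k_i$. A chain with $k_i=K$ is \emph{complete}, and the simulator has disclosed whether it is marked. A query $(x,i)$ is handled as follows.
\begin{enumerate}
\item Disclose the inner products of $x$ with all frame vectors.
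\item Form $\tilde f$ from $f$ by deleting the links $(i',k)$ of stage $j$ with $k>k_{i'}$, and replacing $H_j$ by the resulting $G_j-\frac12$.
\item If $i$ is a pool block and $k_i<K$, increase $k_i$ by one and make the corresponding disclosures.
\item Return $\tilde f(x)$ and $\nabla_i\tilde f(x)$.
\item If the marked chain is now complete in at least half of the pools, disclose all of stage $j$, reset the counters and increase $j$. Stop if $j>R$.
\end{enumerate}
The answer in item 4 is a function of the disclosed data.

Let $\mathcal G$ be the event that every query point and the output, if it has norm at most $B$, has small coordinates along all frame vectors that are undisclosed when it is issued. On $\mathcal G$, each such point is $j$-open for the current $j$. The deleted links then have non-positive arguments, so they affect neither the value nor the gradient. By Step 3, the simulated and the true answers agree on $\mathcal G$ until the simulator stops.

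We claim that $\Pr(\mathcal G)\ge0.99$ for all large $d$, uniformly over methods with $T$ queries. Regard the output as query $T+1$. Before query $\tau$, let $\mathcal S$ be the span of the disclosed vectors of block $i$ and the $i$th blocks of the earlier queries. Let $e_{i\tau}$ be the normalized component of the new $x_i$ orthogonal to $\mathcal S$, or zero if there is none. Orthogonal maps that fix $\mathcal S$ pointwise leave the transcript unchanged. The conditional law of the frame is therefore invariant under them, and
\[
\E\ip v{e_{i\tau}}^2\le\frac1{d-T-RK}
\]
for each frame vector $v$ of block $i$. Hence $\omega^2=\sum_{i,\tau,v}\ip v{e_{i\tau}}^2$ tends to zero in mean as $d\to\infty$.

Each query block can be written as $y+y'$, with $y$ in the span of the $e_{i\tau}$ and $y'$ in the span of the vectors already disclosed. The projection of $y$ onto the whole frame has norm at most $\omega\|y\|$. For $\omega<1$ this gives $\sqrt{1-\omega^2}\,\|y\|\le B$. Thus, for each undisclosed $v$,
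\[
|\ip v{x_i}|=|\ip vy|\le\frac{\omega B}{\sqrt{1-\omega^2}} ,
\]
which proves the claim.

\emph{Step 5: counting.} Suppose that $T\le RMmK/100$. Call a pair $(j,a)$ \emph{lucky} if its marked chain is among the first $\lfloor m/25\rfloor$ chains of pool $a$ completed during stage $j$. Fix all draws except $i(j,a)$. Until this mark is found or the stage ends, the simulation coincides with the one in which every completed chain of the pair is declared unmarked. So the pair is lucky with probability at most $1/25$.

At most $T/K\le RMm/100$ chains are completed in total. If all $R$ stages finish, the marked chain is completed for at least $RM/2$ pairs. At most $RM/4$ of those pairs can each use more than $m/25$ completed chains, so at least $RM/4$ pairs are lucky. By Markov's inequality, this has probability at most $4/25$.

With probability at least $1-0.16-0.01>1/2$, the event $\mathcal G$ holds and some stage is unfinished. By \eqref{init} and \eqref{gap}, the relative error of the output then exceeds $4^{-R}$. Averaging over the seed and the draws gives one fixed $f$ on which the method fails with probability above $1/2$. Thus, if $\eps\le4^{-R}$ and $x^*$ always has at most $s$ non-zero blocks, then
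\[
T>RMmK/100=\Omega\big(RM\sqrt{m\kappa}\big).
\]

Let $J=\lfloor\log_4(1/\eps)\rfloor\ge1$. First take $R=\min\{s,J\}$, $M=\lfloor s/R\rfloor$ and $m=\lfloor n/M\rfloor$. Then $x^*$ has at most $RM\le s$ non-zero blocks, and $T=\Omega(\sqrt{n\kappa sR})$. Next take $R=J$, $M=s$ and $m=1$. Then all stages use the same $s$ blocks, and $T=\Omega(s\sqrt\kappa J)$. Choosing $d$ large enough for both families completes the proof. \qed

\end{document}
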